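# How Many SVMs Does a Two Ellipsoids Margin Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Two Ellipsoids SVM approximates the Maxi-Min Margin Machine with one call to a standard SVM on linearly transformed data. We ask what $k$ such calls can achieve. We consider separable data with known positive definite class covariances, accessed only through an exact hard margin SVM solver. We prove that the smallest worst-case relative loss of margin that a deterministic method can guarantee is
$$2^{-\frac49k^2+O(k\log k)} .$$
The upper bound is independent of the dimension and the covariances, and uses only rank-one corrections of their weighted sums. The lower bound holds in $\mathbb R^3$, with ill-conditioned covariances, against arbitrary invertible linear preprocessing. Deterministic methods which only reweight the two covariances cannot guarantee better than $2^{-O(k)}$.

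*Keywords:* Support Vector Machines, Maxi-Min Margin Machine, data preprocessing, oracle complexity

## 1. Introduction

The Maxi-Min Margin Machine (M⁴) [1] gives each class a margin shaped by its own covariance, $S_+$ or $S_-$. Its training requires second order cone programming. Czarnecki and Tabor [2] proposed a simpler alternative, 2eSVM: whiten the data by $S_++S_-$, run any SVM library as a Black Box, and shift the bias. They justified it by showing that this single ellipsoid approximates the sum of the two class ellipsoids within a factor $\sqrt2$.

Nothing prevents us from calling the library again, with a preprocessing that depends on its earlier answers. We therefore ask how many calls it takes to recover the M⁴ margin up to a relative error $\varepsilon$. In the worst case over separable data with positive definite covariances, and for an exact hard margin solver, we show that:

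- a deterministic method needs, and can do with, $\frac32\sqrt{\log_2(1/\varepsilon)}+O(\log\log(1/\varepsilon))$ calls,
- a deterministic method which only uses matrices $\alpha S_++\beta S_-$ needs $\Omega(\log(1/\varepsilon))$ calls,
- randomization saves at most a constant factor over the first bound.

The weighted sums $S_+/t+S_-/(1-t)$ are the classical outer approximations of a sum of two ellipsoids [3]. Alternating between such weights and a quadratic problem goes back at least to the Minimax Probability Machine [4]. The closest work is that of Atamtürk and Gómez [5], who minimize a linear function plus one ellipsoidal norm with a quadratic programming oracle. Their bisection halves an interval of weights with each call, and our Lemma 1 is an analogue of their Proposition 4. In our problem this approach gives $O(\log(1/\varepsilon))$ calls, which is the best earlier uniform bound we know.

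Sequential quadratic programming for cone programs [6] converges quadratically, but only locally and on nondegenerate instances. Our method instead has a global guarantee with absolute constants. It combines bisection with Newton steps, as Ye [7] did for root finding. The lower bound uses the resisting oracle technique [8]. To our knowledge the rate, its constant and the hard instances are new.

The next section gives the geometrical intuition. Section 3 states the results and analyzes a single call. Section 4 presents the algorithm and Section 5 proves the lower bounds. We end with a short discussion.

## 2. Geometrical intuition

This section is only a guide to the proofs. Let one class ellipsoid be a flat disc and the other a thin needle perpendicular to it. Their sum is nearly a cylinder. A hyperplane supporting it at the rim is described by an *angle*, which locates the point of the rim, and by a *share*, which says how the margin is divided between the classes.

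The two unknowns behave differently. The share is found by bisection, at one bit per call. In the angle the problem is curved, so Newton's method applies, but the curvature depends on the share. If the share is known up to $\Delta$, a Newton step reduces the error by a factor of about $\Delta$. After $j$ bisections a Newton step is thus worth about $j$ bits, and $k$ calls give order $k^2$ bits.

The constant comes from asking one call to do both jobs. A strongly damped Newton step reveals on which side the optimal share lies, unless the step happens to be unusually accurate. Choosing the damping is then a game against the data, and its value is $4/9$.

## 3. Theory

Let $X_\pm\subset\mathbb R^d$ be finite, strictly linearly separable sets with positive definite covariances $S_\pm$. Put
$$A_\pm=S_\pm^{1/2},\qquad p_\pm(w)=|A_\pm w|,\qquad f=p_++p_-,$$
$$K=\{w:\langle w,x_+-x_-\rangle\ge1\ \text{ for all } x_\pm\in X_\pm\}.$$

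**Geometrical formulation: M⁴.** *Find the largest $r$ for which the sets $X_\pm+A_\pm B(0,r)$ are linearly separable.*

With the bias shifted as in [2, Theorem 1], a direction $w$ attains the margin
$$r(w)=\frac{\min_{X_+}\langle w,\cdot\rangle-\max_{X_-}\langle w,\cdot\rangle}{f(w)}.$$
The optimum is therefore $r^*=1/\min_Kf$. The *error* of $w$ is $1-r(w)/r^*$.

**Black Box formulation.** *A call chooses a positive definite matrix $Q$ and trains a hard margin SVM on $Q^{-1/2}X_\pm$. In the original coordinates it returns*
$$\mathrm{SVM}(Q)=\arg\min_{w\in K}w^TQw,$$
*together with the bias and the support vectors. A method knows $S_\pm$ and learns about the data only through calls. It may compute without restriction and output any direction.*

Thus 2eSVM is the single call $Q=S_++S_-$. Let $\varepsilon_k$ be the infimum, over deterministic methods with at most $k$ calls, of the worst error over all dimensions and all data as above.

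**Theorem 1.** *We have $\log_2(1/\varepsilon_k)=\frac49k^2+O(k\log k)$. The same holds if only $d=3$ is allowed.*

**Theorem 2.** *Suppose that a method guarantees error at most $\varepsilon$ on all such data in $\mathbb R^3$.*

*(a) If it is deterministic and all its calls have the form $\alpha S_++\beta S_-$, it needs $\Omega(\log(1/\varepsilon))$ calls.*

*(b) If it is randomized and succeeds with probability at least $2/3$, it needs $\Omega(\sqrt{\log(1/\varepsilon)})$ calls.*

All implied constants in the paper are absolute.

### 3.1. Reweighting

Fix a minimizer $w^*$ of $f$ on $K$. In Sections 3 and 4 we scale $K$ so that $f(w^*)=1$; the algorithm will be invariant under this scaling. Put
$$s_\pm=p_\pm(w^*),\qquad u^*_\pm=A_\pm w^*/s_\pm,\qquad \xi^*=\ln(s_+/s_-).$$
Optimality of $w^*$ means that
$$\ell^*(w):=\sum\langle u^*_\pm,A_\pm w\rangle\ge1\quad\text{for } w\in K, \tag{1}$$
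where sums run over both signs. We call $w\in K$ *$\gamma$-good* if
$$f(w)\le1+\gamma s_+s_-\qquad\text{and}\qquad p_\pm(w)\ge s_\pm/2 .$$

For $\xi\in\mathbb R$ let $t_\pm=1/(1+e^{\mp\xi})$, $T=t_+t_-$ and $S_\xi=S_+/t_++S_-/t_-$. Any pair of numbers $a_\pm$ can be written as $a_\pm=t_\pm\ell\pm TG$, where $\ell=a_++a_-$ and $G=a_+/t_+-a_-/t_-$. For two such pairs,
$$\sum a_\pm\tilde a_\pm/t_\pm=\ell\tilde\ell+TG\tilde G. \tag{2}$$
In particular we write
$$p_\pm=t_\pm f\pm TD,\qquad s_\pm=t_\pm\pm TD^* .$$
The number $D^*$ has the sign of $\xi^*-\xi$. If $|\xi^*-\xi|\le\Delta\le1$, then $s_\pm/t_\pm=e^{O(\Delta)}$ and $|D^*|=\Theta(|\xi^*-\xi|)$.

**Lemma 1.** *Let $w=\mathrm{SVM}(S_\xi)$. If $D(w)=0$, then $w$ is optimal. Otherwise $\xi^*-\xi$ has the sign of $D(w)$. If $|\xi^*-\xi|\le\Delta$ and $\Delta$ is small enough, then $w$ is $O(\Delta^2)$-good.*

*Proof.* Optimality of $w$ gives $w^TS_\xi w\le\langle S_\xi w,w^*\rangle\le\sum p_\pm s_\pm/t_\pm$. By (2), this says
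$$0\le f(w)(f(w)-1)\le TD(D^*-D).$$
The first two claims follow. We also get $|D|\le|D^*|$ and $f(w)-1\le T(D^*)^2$, which give the third. ∎

### 3.2. A rank-one correction

Given a $\gamma$-good point $\bar w$ and $\omega\ge\gamma$, put
$$u_\pm=\frac{A_\pm\bar w}{p_\pm(\bar w)},\qquad h=\frac{A_+u_+}{t_+}-\frac{A_-u_-}{t_-},\qquad \rho=\frac\gamma\omega,$$
$$Q=S_\xi-(1-\rho)\,T\,hh^T. \tag{3}$$
For any $w$ decompose $A_\pm w=a_\pm u_\pm+z_\pm$ with $z_\pm\perp u_\pm$. Let $\ell$ and $G=\langle h,w\rangle$ be the coordinates of the pair $a_\pm$, and let $Z=\sum|z_\pm|^2/t_\pm$. Then
$$q(w):=w^TQw=\ell^2+Z+\rho TG^2\ge\rho\, w^TS_\xi w,$$
so $Q$ is positive definite. Moreover $Qw=\sum A_\pm y_\pm$, where
$$y_\pm=(\ell\pm\rho t_\mp G)u_\pm+\frac{z_\pm}{t_\pm},\qquad\text{while}\qquad \frac{A_\pm w}{t_\pm}=(\ell\pm t_\mp G)u_\pm+\frac{z_\pm}{t_\pm}. \tag{4}$$
Finally, let
$$\sigma=\frac{|y_+|-|y_-|}{f(w)}. \tag{5}$$

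**Lemma 2.** *There is $c>0$ with the following property. Let $|\xi^*-\xi|\le\Delta$ and $\max\{\gamma,\Delta^2\}\le\omega\le c$. Then $w=\mathrm{SVM}(Q)$ satisfies $p_\pm(w)\ge s_\pm/2$ and*
$$0\le\frac{f(w)-1}{2T}\le\sigma D^*-\frac{\sigma^2}{2\rho}+O(\omega|\sigma|+\gamma\omega^2). \tag{6}$$

*Proof.* Let $\beta_\pm=1-\langle u_\pm,u_\pm^*\rangle$. By (1),
$$\sum p_\pm(\bar w)\beta_\pm=f(\bar w)-\ell^*(\bar w)\le\gamma s_+s_- .$$
Hence $\sum t_\pm\beta_\pm=O(T\gamma)$ and $\beta_\pm=O(\gamma)$.

At $w^*$ we have $a_\pm=s_\pm(1-\beta_\pm)$ and $|z_\pm|^2\le2s_\pm^2\beta_\pm$. So at this point $0\le\ell\le1$, $Z=O(T\gamma)$ and $G=O(\Delta+\gamma)$. Since $\rho\Delta^2\le\gamma$, we obtain
$$q(w)\le q(w^*)\le1+O(T\gamma). \tag{7}$$

From now on everything is evaluated at $w$. Put $\alpha=1-\sum t_\pm\beta_\pm\in(0,1]$. As $\langle u_\pm^*,z_\pm\rangle\le\sqrt{2\beta_\pm}\,|z_\pm|$, inequality (1) gives
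$$1\le\alpha\ell+(\beta_--\beta_+)TG+\sum\langle u^*_\pm,z_\pm\rangle\le\alpha\ell+O\big(\gamma T|G|+\sqrt{T\gamma Z}\big). \tag{8}$$
Combine (7) and (8) with $\ell^2\ge2\alpha\ell-1$, and note that $\gamma T|G|=\sqrt{T\gamma\omega}\sqrt{\rho TG^2}$. This yields
$$Z+\rho TG^2=O\Big(T\gamma+\sqrt{T\gamma}\sqrt{Z+\rho TG^2}\Big).$$
Therefore $Z=O(T\gamma)$ and $G^2=O(\omega)$. Using (7) and (8) again, $\ell=1+O(\gamma)$.

In particular $|z_\pm|^2/t_\pm^2=O(\gamma)$, and (4) gives
$$|y_\pm|=\ell\pm\rho t_\mp G+O(\gamma),\qquad p_\pm/t_\pm=\ell\pm t_\mp G+O(\gamma).$$
For small $c$ this shows $p_\pm\ge s_\pm/2$. It also shows that $f=1+O(\gamma)$, $\sigma=\rho G+O(\gamma)$ and $D/f=G+O(\gamma)$. Since $\gamma/\rho=\omega\ge\gamma$,
$$G=\sigma/\rho+O(\omega),\qquad D/f=\sigma/\rho+O(\omega). \tag{9}$$

The two vectors in (4) have lengths close to $1$ and a positive inner product. They span a parallelogram of area at most $|G||z_\pm|/t_\pm$. Consequently
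$$\delta:=\sum\big(|y_\pm|p_\pm-\langle y_\pm,A_\pm w\rangle\big)=O(G^2Z)=O(T\gamma G^2).$$

We have $\sum|y_\pm|p_\pm=q+\delta$. Optimality of $w$ gives $\sum|y_\pm|s_\pm\ge\langle Qw,w^*\rangle\ge q$. Divide the first relation by $f$, subtract it from the second, and use $s_\pm-p_\pm/f=\pm T(D^*-D/f)$. The result is
$$\frac q{f^2}\cdot\frac{f-1}T\le\sigma\Big(D^*-\frac Df\Big)+O(\gamma G^2).$$
Here $q/f^2\ge1/2$. By (9), the right side is at most
$$\sigma D^*-\sigma^2/\rho+O(\omega|\sigma|+\omega\sigma^2/\rho+\gamma\omega^2),$$
which gives (6) for small $c$. ∎

The next proposition is the alternative described in Section 2.

**Proposition 1.** *There is a constant $C$ such that, if the assumptions of Lemma 2 hold and $\omega\le\Delta/k$, then:*

*(a) if $|\sigma|>k\gamma\omega^2/\Delta$, then $\operatorname{sgn}(\sigma)(\xi^*-\xi)\ge-C\Delta/k$ and $w$ is $C\gamma\Delta^2/\omega$-good;*

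*(b) otherwise $w$ is $Ck\gamma\omega^2$-good.*

*Proof.* In case (a), dividing (6) by $|\sigma|$ gives $\operatorname{sgn}(\sigma)D^*\ge-O(\Delta/k)$. The right side of (6) is at most $O(\Delta|\sigma|+\gamma\omega^2)-\sigma^2/(2\rho)$. Maximizing over $\sigma$ bounds it by $O(\rho\Delta^2+\gamma\omega^2)=O(\gamma\Delta^2/\omega)$. In case (b) it is $O(\Delta|\sigma|+\gamma\omega^2)=O(k\gamma\omega^2)$. ∎

## 4. Adaptive Two Ellipsoids SVM formulation

Let $C\ge1$ be large enough for Lemma 1 and Proposition 1, and let $k$ be large. Throughout, $\xi$ and $\Delta$ denote the midpoint and the length of the current interval $J$.

**Algorithm 1** (budget of $k$ calls, $L=4k/9$)

1. Replace $S_\pm$ by $S_\pm+\mu^2S_\mp$, where $\mu=2^{-k^2}$. Set $J\leftarrow[-k^2,k^2]$.
2. While $\Delta>2^{-L/2}$, call $\mathrm{SVM}(S_\xi)$ and keep the half of $J$ indicated by the sign of $D$. If $D=0$, return this solution.
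3. Set $\bar w\leftarrow\mathrm{SVM}(S_\xi)$, $\gamma_0\leftarrow C\Delta^2$ and $\gamma\leftarrow\gamma_0$.
4. While calls remain:
   - Set $\omega\leftarrow\min\{\gamma_0,\Delta/k\}$. Compute $w\leftarrow\mathrm{SVM}(Q)$ from (3) and $\sigma$ from (5).
   - If $|\sigma|>k\gamma\omega^2/\Delta$, set $\gamma'\leftarrow C\gamma\Delta^2/\omega$ and *cut*: keep only those $\zeta\in J$ with $\operatorname{sgn}(\sigma)(\zeta-\xi)\ge-C\Delta/k$.
   - Otherwise set $\gamma'\leftarrow Ck\gamma\omega^2$.
   - If $\gamma'<\gamma$, set $(\bar w,\gamma)\leftarrow(w,\gamma')$.
5. Return $\bar w$, with the bias shifted as in 2eSVM.

*Proof of the upper bound in Theorem 1.* Step 1 changes $f$ by a factor between $1$ and $1+\mu$, and ensures $\mu\le p_+/p_-\le1/\mu$. We apply Section 3 to the modified matrices, so $\xi^*\in J$ at the start. By Lemma 1, after step 3 we still have $\xi^*\in J$, and $\bar w$ is $\gamma$-good.

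Proposition 1 preserves both properties, provided that $\max\{\gamma,\Delta^2\}\le\omega\le c$. Since $\Delta\le2^{-L/2}$ and $\gamma\le\gamma_0$, only the inequality $\gamma\le\Delta/k$ needs checking. It holds after step 3, and $\Delta$ changes only at a cut. A cut keeps at least half of $J$ and leaves $\gamma\le C\Delta^2\le\Delta/(2k)$, where $\Delta$ is the old length. So the inequality persists.

Steps 2 and 3 use $L/2+O(\log k)$ calls. Each cut multiplies $\Delta$ by $1/2+C/k$. After $i\le k$ cuts we therefore have
$$\Delta=\Theta(2^{-L/2-i}),\qquad \log_2(1/\omega)=\max\{L,\,L/2+i\}+O(\log k).$$
Up to $O(\log k)$, the next call increases $\log_2(1/\gamma)$ by at least $\min\{2i,\,L/2+i\}$ if it cuts, and by at least $2L$ if it does not. Each value of $i$ is used by at most one cut. Hence all cuts together fall short of $2L$ per call by at most
$$\int_0^{L/2}(2L-2i)\,di+\int_{L/2}^{3L/2}\Big(\frac{3L}2-i\Big)di+O(k)=\frac54L^2+O(k).$$
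At the end,
$$\log_2\frac1\gamma\ge2L\Big(k-\frac L2\Big)-\frac54L^2-O(k\log k)=\frac49k^2-O(k\log k).$$
The error with respect to the original matrices is at most $\gamma+\mu$. ∎

**Remark 1.** The proof uses only that $K$ is nonempty, closed, convex and does not contain $0$. It therefore also applies when the class hulls are replaced by disjoint reduced convex hulls, provided the solver handles that problem.

## 5. Lower bounds

We work in $\mathbb R^3$ with
$$S_+=\operatorname{diag}(1,1,\mu^2),\qquad S_-=\operatorname{diag}(\mu^2,\mu^2,1).$$
Then $f_0\le f\le(1+\mu)f_0$, where $f_0(w)=\sqrt{w_1^2+w_2^2}+|w_3|$. Put
$$e_\theta=(\cos\theta,\sin\theta,0),\qquad e_\theta^\perp=(-\sin\theta,\cos\theta,0),\qquad \mathbf e=(0,0,1),\qquad \nu_\theta=e_\theta+\mathbf e .$$
Note that $\langle\nu_\theta,w\rangle\le f_0(w)$. Let $0<\kappa\le\kappa_0$, where $\kappa_0$ is a sufficiently small absolute constant. Implied constants do not depend on $\kappa$.

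### 5.1. The data

A *cell* $v=(I,\theta,\eta)$ consists of an interval $I=[a,a+\Delta]\subset[\frac14,\frac34]$, an angle $\theta$ and a width $0<\eta\le\kappa^3\Delta$. Put $\tau=\eta^2/(\kappa\Delta)$, so that $\eta^2\le\tau\le\eta$. Define
$$N_v(w)=\max\Big\{\frac{\operatorname{dist}(w_3,I)}{\kappa\Delta},\frac{|\langle e_\theta^\perp,w\rangle|}\eta\Big\},\qquad g_v(w)=\langle\nu_\theta,w\rangle+\eta^2\Big(\frac12-N_v(w)\Big).$$
The function $g_v$ is the minimum of four affine *pieces*. Their gradients are $\nu_\theta\pm\tau\mathbf e$ and $\nu_\theta\pm\eta e^\perp_\theta$, and their constant terms are $O(\tau)$.

Let $b=\kappa\eta$ and choose $\omega\in[\Delta^2,\Delta]$. For each of the five angles $\theta'=\theta+ib$, $i=1,\dots,5$, we define three *successors* $(I',\theta',\eta')$ of $v$:

- two *halving* successors, with $\eta'=\kappa^3\eta\Delta/\sqrt\omega$ and with $I'$ equal to $[a+\kappa\Delta,\ a+\frac\Delta2-2\kappa\Delta]$ or $[a+\frac\Delta2+2\kappa\Delta,\ a+\Delta-\kappa\Delta]$;
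- one *wide* successor, with $\eta'=\kappa^3\eta\omega$ and $I'=[a+\kappa\Delta,\ a+\Delta-\kappa\Delta]$.

In all cases $\Delta'\ge\Delta/3$, $\eta'\le\kappa^3\eta$ and $\tau'\le3\kappa^6\tau$.

A *chain* $v_0,v_1,\dots,v_M$ starts at $v_0=([\frac14,\frac34],0,\kappa^4)$ and passes to successors. The angles of all cells after $v$ are $\theta+O(\kappa\eta)$. Write $g_j,N_j$ for the functions of $v_j$, and let
$$K_j=\{w:g_i(w)\ge1\text{ for all }i\le j\}.$$

**Lemma 3.** *Suppose that $g_i(w)=1$ for some $i$. Then $|w|=O(1+N_j(w))$ for every $j$. Moreover:*

*(a) if $N_j(w)>1$, then $g_{j+1}(w)>g_j(w)$;*

*(b) if $N_{j+1}(w)\le1$, then $N_j(w)\le1$ and $g_{j+1}(w)<g_j(w)$.*

*Proof.* Let $v_j=(I,\theta,\eta)$ and $N=N_j(w)$. A piece of $g_i$ equal to $1$ at $w$ has gradient $\nu_\theta+O(\kappa)$, so
$$|\langle e_\theta,w\rangle|\le|w_3|+2+O(\kappa)|w|.$$
Together with $|w_3|\le1+N$ and $|\langle e_\theta^\perp,w\rangle|\le N$, this gives the bound on $|w|$.

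Let $v_{j+1}=(I',\theta',\eta')$. Since $\theta'-\theta=O(\kappa\eta)$,
$$\langle\nu_{\theta'}-\nu_\theta,w\rangle=O\big(\kappa\eta\cdot\eta N+\kappa^2\eta^2|w|\big),\qquad\langle e^\perp_{\theta'}-e_\theta^\perp,w\rangle=O(\kappa\eta|w|).$$
Also $\operatorname{dist}(w_3,I')\le\Delta(1+N)$. Therefore
$$\eta'^2N_{j+1}(w)=O\big((\tau'\Delta+\eta'\eta)(1+N)\big)=O\big(\kappa\eta^2(1+N)\big).$$
It follows that
$$g_{j+1}(w)-g_j(w)=\eta^2\Big(N-\frac12+O(\kappa)(1+N)\Big),$$
which proves (a). If $N_{j+1}(w)\le1$, then $w_3\in I$, $|w|=O(1)$ and $|\langle e^\perp_\theta,w\rangle|\le\eta'+O(\kappa\eta)$. So $N=O(\kappa)$, and (b) follows. ∎

Let $(I,\theta,\eta)$ be the last cell of the chain and let $y\in I$. The point $(1-y-\eta^2/2)e_\theta+y\,\mathbf e$ has $N_M=0$ and $g_M=1$. By Lemma 3(b) it lies in $K_M$. Hence
$$\min_{K_M}f_0\le1-\eta^2/2. \tag{10}$$

We now realize $K_M$ by data whose covariances are exactly $S_\pm$. Rescaling the pieces gives a finite set $X$ with
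$$K_M=\{w:\langle w,x\rangle\ge1\text{ for all }x\in X\}.$$
The four points coming from $v_0$ generate a cone $\mathcal C$ with nonempty interior. Let $x_0$ be one of them. Take $X_+$ to be $X$ together with a cloud of points in $x_0+\operatorname{int}\mathcal C$. Take $X_-$ to be $\{0\}$ together with a cloud in $-\operatorname{int}\mathcal C$. Then $K=K_M$, and the clouds never contain support vectors. The answer to a call is thus determined by the minimizer and its active pieces.

Center each cloud in a fixed ball of radius $3$ inside its region. Take the points $\sqrt3\,S'^{1/2}u$ around the center, where $u$ runs over the vertices of many regular octahedra inscribed in the unit sphere. The cloud has covariance $S'$. If it has $N$ points, the covariance of its class is $(1-o(1))S'+o(1)$ as $N\to\infty$, and both $o(1)$ terms are independent of $S'$. For large $N$ we can therefore choose a positive definite $S'$ near $S_\pm$ that makes the class covariance equal to $S_\pm$.

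**Lemma 4.** *Continue a chain by either of two halving successors with the same angle and with width $\eta'$. If $\mu\le\eta'^2/4$, then every direction has error at least $\eta'^2/4$ on one of the two data sets.*

*Proof.* By (10), both data sets have $1/r^*\le1-\eta'^2/4$. Suppose that $r(w)\ge1$ on the data set ending with $v'=(I',\theta',\eta')$. After scaling, $w\in K$ and $f_0(w)\le1$. Then $g_{v'}(w)\ge1$ forces $N_{v'}(w)\le1/2$ and $f_0(w)\ge1-\eta'^2/2$. So $w_3/f_0(w)$ is within $\kappa\Delta$ of $I'$, where $\Delta$ is the length of the parent interval. The two intervals are $4\kappa\Delta$ apart, so $r(w)<1$ on one of the data sets. ∎

### 5.2. What one call can reveal

We say that $Q$ *touches* a cell $(I,\theta,\eta)$ if it has a *witness*, that is, a tuple $(w,\phi,\sigma,\lambda)$ with $\lambda>0$ and
$$Q^{-1}(\nu_\phi+\sigma\mathbf e)=\lambda w,\qquad N_v(w)\le1,$$
$$|\langle\nu_\theta,w\rangle-1|\le C_0\eta,\qquad|\phi-\theta|\le C_0\eta,\qquad|\sigma|\le C_0\tau .$$
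Here $C_0$ is the absolute constant produced by the next proof. Every witness has $|w|=O(1)$.

**Lemma 5.** *If $Q$ does not touch $v_j$, then the answer to the call $Q$ depends only on $v_0,\dots,v_j$.*

*Proof.* Let $w$ minimize $w^TQw$ on $K_M$. It suffices to show that $g_i(w)>1$ for all $i>j$, since inactive constraints can be deleted. Suppose that $g_i(w)=1$ for some $i>j$.

If $N_j(w)>1$, then Lemma 3 gives $N_l(w)>1$ for all $l\ge j$. It then gives $g_j(w)<g_i(w)=1$, which is impossible. Hence $N_j(w)\le1$ and $|w|=O(1)$. By Lemma 3(b), no piece of $g_0,\dots,g_{j-1}$ is active.

So $Qw$ is a nonzero nonnegative combination of gradients of pieces of $g_j,\dots,g_M$. Let $v_j=(I,\theta,\eta)$. In the frame $(e_\theta,e^\perp_\theta,\mathbf e)$, each of these gradients has the form
$$\big(1+O(\eta^2),\ O(\eta),\ 1+O(\tau)\big).$$
Thus $Qw$ is a positive multiple of $\nu_\phi+\sigma\mathbf e$ with $\phi=\theta+O(\eta)$ and $\sigma=O(\tau)$. The equation of any active piece gives $\langle\nu_\theta,w\rangle=1+O(\eta)$. So $Q$ touches $v_j$, a contradiction. ∎

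The following lemma is the counterpart of Proposition 1.

**Lemma 6.** *For every cell, every $\omega\in[\Delta^2,\Delta]$ and every positive definite $Q$, some successor is not touched by $Q$. If $\omega=\Delta$, or if $Q$ is diagonal, some halving successor is not touched.*

*Proof.* Suppose that all ten halving successors are touched, and let $P=Q^{-1}$. For any two witnesses of successors, symmetry of $P$ gives
$$\lambda\langle w,\nu_{\tilde\phi}+\tilde\sigma\mathbf e\rangle=\tilde\lambda\langle\tilde w,\nu_\phi+\sigma\mathbf e\rangle .$$
Both inner products are $1+O(\eta)$. After rescaling $Q$ we may therefore assume that $\lambda=1+O(\eta)$ for all witnesses. Define
$$R=\mathbf e^TP\mathbf e>0,\qquad Y(\phi)=\mathbf e^TP\nu_\phi,\qquad H(\phi)=(e_\phi^\perp)^TP\nu_\phi .$$
The function $Y-R$ is a first harmonic and $H-Y'$ is a second harmonic. Hence
$$R=Y+Y'',\qquad H''+4H=3Y'. \tag{11}$$
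A witness of a successor with parameters $\eta',\tau'$ satisfies $w_3\in I$ and
$$Y(\phi)+\sigma R=w_3+O(\eta),\qquad H(\phi)+\sigma Y'(\phi)=O(\eta'). \tag{12}$$

Witnesses for the five angles give nodes $\phi_i=\theta+ib+O(\kappa^2b)$. A trigonometric polynomial $U$ of degree at most $2$ equals
$$\sum_iU(\phi_i)\prod_{l\ne i}\frac{\sin((\phi-\phi_l)/2)}{\sin((\phi_i-\phi_l)/2)} .$$
Consequently, on $[\theta,\theta+6b]$,
$$U^{(j)}=O\big(b^{-j}\max_i|U(\phi_i)|\big),\qquad 0\le j\le3. \tag{13}$$
Apply (13) to $Y-a$, where $I=[a,a+\Delta]$, and use (11) and (12). Whenever five successors of one type with distinct angles are touched, we get
$$Y-a=O(\Delta+\tau'R),\qquad Y'=O\Big(\frac{\Delta+\tau'R}b\Big),\qquad R=O\Big(\frac{\Delta+\tau'R}{b^2}\Big). \tag{14}$$
If in addition $\tau'\le3\kappa^3b^2$, the terms $\tau'R$ can be absorbed:
$$R=O(\Delta/b^2),\qquad Y=O(1),\qquad Y'=O(\Delta/b). \tag{15}$$

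*The halving successors force $R$ to be large.* They have $\tau'\le3\kappa^3b^2\Delta/\omega$. Take witnesses of the two halving successors with the same angle. Their values of $w_3$ differ by at least $2\kappa\Delta$, while their values of $\phi$ differ by $O(\kappa^2b)$. By (12) and (14),
$$2\kappa\Delta=O(\kappa^2\Delta+\tau'R).$$
Hence
$$Rb^2=\Omega(\omega/\kappa^2). \tag{16}$$

If $\omega=\Delta$, then (15) applies and contradicts (16). If $Q$ is diagonal, then $Y\equiv R$, so (12) gives $R=O(1)$. This again contradicts (16), because $b^2\le\Delta^2\le\omega$. The second assertion follows.

*The wide successors force $R$ to be small.* Suppose that all five of them are touched too. They have $\eta'=\kappa^2b\omega$ and $\tau'\le3\kappa^3b^2\omega^2/\Delta$, so (15) applies. By (12), $H=O(b\omega)$ at the five nodes. Now (11) and (13) give
$$3Y''=H'''+4H'=O(\omega/b^2).$$
Thus $R=Y+Y''=O(\omega/b^2)$, which contradicts (16). ∎

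### 5.3. The adversary

*Proof of the lower bound in Theorem 1.* Let $k$ be large, $\kappa=1/k$ and $\mu=2^{-k^2}$. We may assume that exactly $k$ calls are made. Suppose that $m$ calls remain, including the present one, and that the current cell has $\Delta=2^{-n}$. Choose $\omega=2^{-\chi}$ and define a potential $V(m,n)$ as follows.

| range | $\chi$ | $V(m,n)$ |
|---|---|---|
| $m\ge\frac72n$ | $2n$ | $\frac49(m+n)^2$ |
| $n\le m\le\frac72n$ | $\frac15(2m+3n)$ | $\frac1{10}(2m+3n)^2-n^2$ |
| $0\le m\le n$ | $n$ | $mn+\frac12m^2$ |

The values and gradients of the three formulas agree on the common boundaries, so $V$ has a Lipschitz gradient. Direct differentiation gives
$$\partial_mV-\partial_nV=2n-\chi\ \text{ everywhere},\qquad\partial_mV\ge2\chi\ \text{ for } m\ge n. \tag{17}$$

When the call $Q$ is made, extend the chain by an untouched halving successor if there is one. Otherwise use an untouched wide successor. Lemma 6 makes this possible, and shows that the second case requires $m>n$. By Lemma 5, the call can be answered consistently with every continuation of the chain.

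A halving step increases $n$ by $1+O(1/k)$ and increases $\log_2\eta^{-2}$ by $2n-\chi+6\log_2k$. A wide step increases $n$ by $O(1/k)$ and increases $\log_2\eta^{-2}$ by $2\chi+6\log_2k$. In both cases $m$ drops by one, and $\nabla V=O(k)$. By (17), the quantity $V+\log_2\eta^{-2}$ grows by at most $O(\log k)$ per call. Since $V(0,n)=0$, after the last call
$$\log_2\eta^{-2}\le V(k,1)+O(k\log k)=\frac49k^2+O(k\log k).$$

Finally apply Lemma 4 with $\omega=\Delta^2$, so that $\eta'=\kappa^3\eta$. Both data sets produce the same answers. On one of them the output has error at least $\eta'^2/4\ge2^{-\frac49k^2-O(k\log k)}$. ∎

*Proof of Theorem 2.* Take $\kappa=\kappa_0$, and take $\mu$ small enough for Lemma 4.

(a) All calls are diagonal. With $\omega=\Delta^2$, Lemma 6 always provides an untouched halving successor, and its width is $\kappa_0^3\eta$. After $k$ calls, Lemma 4 gives error at least $2^{-O(k)}$.

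(b) Build a chain of $100k$ steps, each time choosing uniformly one of the ten halving successors with $\omega=\Delta$. The last width is at least $2^{-O(k^2)}$. Finish with a fair choice between two continuations as in Lemma 4.

Fix the random seed of the method. At each call, reveal new cells until an untouched one appears; by Lemma 5 the answer is then determined. By Lemma 6, each new cell is untouched with conditional probability at least $1/10$. The expected total number of revealed cells is therefore at most $10k$. By Markov's inequality, with probability at least $9/10$ all calls are answered within the first $100k$ steps, and hence independently of the final choice. So with probability at least $9/20>1/3$ the error is at least $2^{-O(k^2)}$. Averaging gives a fixed data set on which the method fails with this probability. ∎

## 6. Conclusions

We determined, including the leading constant, how many exact hard margin SVM calls a deterministic method needs to recover the two ellipsoids margin in the worst case. Reweighting the class covariances yields a number of correct bits that is linear in the number of calls. One rank-one correction per call yields $\frac49k^2+O(k\log k)$ bits, and no invertible linear preprocessing guarantees more.

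These are statements about exact oracle complexity. The hard covariances become more ill-conditioned as $\varepsilon\to0$, so faster asymptotic convergence for a fixed pair $S_\pm$ is not excluded. We have not run experiments, and we make no claim about running time or classification accuracy.

Several questions remain open.

1. Does randomization improve the constant $3/2$?
2. What is the number of calls for a sum of three or more ellipsoids?
3. How accurately must the individual SVMs be solved for the rate to survive?

## References

[1] K. Huang, H. Yang, I. King, M. R. Lyu, Maxi-Min Margin Machine: learning large margin classifiers locally and globally, IEEE Transactions on Neural Networks 19 (2008) 260–272.

[2] W. M. Czarnecki, J. Tabor, Two ellipsoid Support Vector Machines, Expert Systems with Applications 41 (2014).

[3] A. B. Kurzhanski, I. Vályi, Ellipsoidal Calculus for Estimation and Control, Birkhäuser, 1997.

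[4] G. R. G. Lanckriet, L. El Ghaoui, C. Bhattacharyya, M. I. Jordan, A robust minimax approach to classification, Journal of Machine Learning Research 3 (2002) 555–582.

[5] A. Atamtürk, A. Gómez, Simplex QP-based methods for minimizing a conic quadratic objective over polyhedra, arXiv:1706.05795.

[6] X. Luo, A. Wächter, A quadratically convergent sequential programming method for second-order cone programs capable of warm starts, Optimization Online (2022).

[7] Y. Ye, Combining binary search and Newton's method to compute real roots for a class of real functions, Journal of Complexity 10 (1994) 271–280.

[8] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
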